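# A Short Proof of the Iteration Bound for a Corrected Weighted-Path-Following Algorithm for Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Dong, Fang and Zhou stated an iteration bound for a weighted-path-following algorithm with full Nesterov-Todd steps. We show that their theorem is false as printed: on a problem with two three-dimensional cones, the second iterate leaves the cone. We then prove the theorem, with the same constants and for every strictly feasible starting point, after one correction: the scaling matrix is updated by multiplication instead of being recomputed. The proof rests on one linear identity and a Perron-Frobenius bound, and uses no Jordan products. If each block of the initial target is centered or two-dimensional, the correction leaves the iterates unchanged, so the proof also covers the printed algorithm. This includes its $O\left(\sqrt N\log\frac N\varepsilon\right)$ bound for the start $x^0=s^0=\mathbf e$, where $N$ is the number of cones and $\varepsilon$ the accuracy.

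**Keywords:** Second-order cone optimization, interior-point method, weighted path, Nesterov-Todd scaling, polynomial complexity

## 1 Introduction

Let $K=L^1\times\cdots\times L^N\subset R^n$ be a product of second-order cones

$$L^i:=\{z\in R^{n_i}: z_1\ge\|z_{2:n_i}\|\},\qquad n_i\ge2 .$$

Second-order cone optimization (SOCO) deals with the pair of problems

$$(P)\ \ \min\{c^{\mathrm T}x: Ax=b,\ x\in K\},\qquad (D)\ \ \max\{b^{\mathrm T}y: A^{\mathrm T}y+s=c,\ s\in K\},$$

where $A\in R^{m\times n}$ has full row rank. A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\in\operatorname{int}K$.

Target-following methods can start from such a triple even when it is far from the central path. For linear optimization they were developed by Jansen et al. [6], and Darvay [3] gave a weighted-path-following method with a square-root search direction. Sturm and Zhang [10] studied weighted centers for semidefinite optimization. For symmetric cones, Chua [2] built a target-following framework on triangular automorphisms, and E.-Nagy et al. [4] built one on self-concordant barriers.

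Tang et al. [11] carried Darvay's method over to SOCO, using the Nesterov-Todd (NT) scaling. Their main result [11, Theorem 5.7] asserts that, from any strictly feasible start, their algorithm needs at most

$$\left\lceil\frac{5\sqrt2}{2}\,\sigma_c(\kappa^0)\sqrt N\,\log\frac{(x^0)^{\mathrm T}s^0}{\varepsilon}\right\rceil \tag{1}$$

iterations. Here $\sigma_c(\kappa^0)$ is the ratio of the extreme spectral values of the initial target $\kappa^0$.

The main difficulty is to locate the scaled iterate after a step. Analyses of full NT-steps along the central path [5,14] compare its spectral values with those of a Jordan product. This suffices there, because the distance to a central target depends only on spectral values. Permenter [8] gave an elementary analysis of a different, geodesic update, also for central targets. For a non-central target the direction of the scaled iterate matters too. Equation (27) of [11] identifies the square of this iterate with a Jordan product, and that identity fails in general.

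Our results are the following.

(i) The theorem cannot be proved exactly as printed, because the printed algorithm can lose feasibility (Proposition 6.3).

(ii) If the scaling matrix is updated by multiplication, then (1) holds for every strictly feasible start and every $N\ge1$ (Theorem 5.3). The scaled Newton system, the targets, the update parameter and the full steps are those of [11].

(iii) If each block of $\kappa^0$ is centered or two-dimensional, then (1) holds for the printed algorithm itself (Corollary 6.2).

The proof of (ii) consists of Lemmas 2.1, 5.1 and 5.2 and a short induction. Its key step is the identity (9), which expresses the new error as a symmetric matrix applied to a vector as long as the old error. No Jordan products, determinants, trace inequalities or continuity arguments in the step length are needed. The only result we quote is the existence of the NT-scaling matrix, which is required to state the algorithm.

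Several ingredients are not ours. The search direction, the use of $d_x-d_s$, and the linear optimization case of Lemmas 5.1 and 5.2 come from Darvay [3]. Updating a scaling from the scaled variables is familiar from the $v$-space approach of Sturm and Zhang [9] and from software [13]. Lemma 2.1 is a special case of Perron-Frobenius theory for cones [1], and Lemma 6.1 is a standard invariance argument (compare [8]). What we add is the analysis through (9) and the counterexample.

Section 2 collects the facts about cones that we use. Sections 3 and 4 describe the search directions and the algorithm, and Section 5 proves the iteration bound. Section 6, on which that proof does not depend, treats the printed algorithm.

As for notation, $\|\cdot\|$ is the Euclidean norm, $I$ is the identity matrix, and ";" stacks vectors in a column. The $i$th block of $x$ is $x^i$. We put $\mathbf e^i:=(1;0;\dots;0)$ and $\mathbf e:=(\mathbf e^1;\dots;\mathbf e^N)$, and call a block *centered* if it is a multiple of $\mathbf e^i$. The relation $x\preceq_K s$ means $s-x\in K$.

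## 2 Algebraic properties of second-order cones

For $x\in R^n$ define

$$\lambda_{\min}(x):=\min_i\left(x^i_1-\|x^i_{2:n_i}\|\right),\quad \lambda_{\max}(x):=\max_i\left(x^i_1+\|x^i_{2:n_i}\|\right),\quad \|x\|_F:=\sqrt2\,\|x\|.$$

Thus $x\in K$ exactly when $\lambda_{\min}(x)\ge0$. Every block satisfies $\|u^i\|\le|u^i_1|+\|u^i_{2:n_i}\|\le\sqrt2\,\|u^i\|$. Together with the triangle inequality, this gives

$$\lambda_{\min}(x\pm u)\ge\lambda_{\min}(x)-\|u\|_F\qquad(x,u\in R^n), \tag{2}$$

$$\lambda_{\min}(x)\le\|x\|_F\le\sqrt{2N}\,\lambda_{\max}(x)\qquad(x\in K). \tag{3}$$

The cone $K$ is self-dual, and $z^{\mathrm T}x>0$ whenever $0\ne z\in K$ and $x\in\operatorname{int}K$. An *automorphism* is an invertible matrix $T$ with $TK=K$. Automorphisms preserve $\operatorname{int}K$, and their products, inverses and transposes are again automorphisms.

**Lemma 2.1.** *Let $M$ be a symmetric positive definite automorphism and let $x\in\operatorname{int}K$. If $\rho_1x\preceq_K Mx\preceq_K\rho_2x$, then all eigenvalues of $M$ lie in $[\rho_1,\rho_2]$.*

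**Proof.** Let $\mu$ be the largest eigenvalue. Since $K$ spans $R^n$, some $w\in K$ has a nonzero orthogonal projection $z$ onto the eigenspace of $\mu$, and $z=\lim_{k\to\infty}\mu^{-k}M^kw\in K$. The same argument for $M^{-1}$ shows that the smallest eigenvalue also has an eigenvector in $K$. For either eigenpair $(\mu,z)$, taking inner products with $z$ gives $\rho_1z^{\mathrm T}x\le\mu z^{\mathrm T}x\le\rho_2z^{\mathrm T}x$. Since $z^{\mathrm T}x>0$, the lemma follows. ∎

## 3 The search directions for SOCO

We use the following result on the NT-scaling (see [7] and [12, Proposition 7.6]).

*For $x,s\in\operatorname{int}K$ there is a block diagonal, symmetric positive definite automorphism $W=W(x,s)$ with $Wx=W^{-1}s$.*

This is the matrix used in [11]. Its blocks have the form

$$\omega\begin{bmatrix}\alpha&\beta^{\mathrm T}\\ \beta&I+\frac{\beta\beta^{\mathrm T}}{1+\alpha}\end{bmatrix},\qquad\omega>0,\quad\alpha=\sqrt{1+\|\beta\|^2}, \tag{4}$$

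and every matrix of this form is a symmetric positive definite automorphism of a second-order cone.

More generally, we call an automorphism $T$ a *scaling* of $(x,s)$ if

$$Tx=T^{-\mathrm T}s=:v .$$

Let $(x,y,s)$ be strictly feasible, let $T$ be a scaling of $(x,s)$, and let $\kappa\in\operatorname{int}K$ be a target. With $\overline A:=AT^{-1}$, the scaled directions are defined by system (15) of [11]:

$$\overline Ad_x=0,\qquad\overline A^{\mathrm T}\Delta y+d_s=0,\qquad d_x+d_s=2(\kappa-v). \tag{5}$$

The solution is unique: $d_x$ and $d_s$ are the orthogonal projections of $2(\kappa-v)$ onto the null space and the row space of $\overline A$. Put $\tilde x:=v+d_x$ and $\tilde s:=v+d_s$. The full NT-step leads to

$$x_+:=x+T^{-1}d_x=T^{-1}\tilde x,\qquad y_+:=y+\Delta y,\qquad s_+:=s+T^{\mathrm T}d_s=T^{\mathrm T}\tilde s. \tag{6}$$

By (5), this triple satisfies the equality constraints of $(P)$ and $(D)$.

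## 4 The weighted-path-following interior-point algorithm

We keep the two measures of [11],

$$\sigma(v;\kappa):=\frac{\|\kappa-v\|_F}{\lambda_{\min}(\kappa)},\qquad\sigma_c(\kappa):=\frac{\lambda_{\max}(\kappa)}{\lambda_{\min}(\kappa)} .$$

**Algorithm 4.1.**

**Step 1:** Take a strictly feasible $(x^0,y^0,s^0)$, an accuracy $\varepsilon>0$ and $\theta\in(0,1)$. Set $(x,y,s):=(x^0,y^0,s^0)$, $T:=W(x^0,s^0)$ and $\kappa:=\kappa^0:=Tx^0$.

**Step 2:** Stop if $x^{\mathrm T}s<\varepsilon$.

**Step 3:** Replace $\kappa$ by $(1-\theta)\kappa$.

**Step 4:** Solve (5) with $v=Tx$.

**Step 5:** Replace $(x,y,s)$ by the triple (6).

**Step 6:** Replace $T$ by $W(\tilde x,\tilde s)\,T$ and return to Step 2.

The algorithm of [11], which we call the *printed algorithm*, is obtained by setting $T:=W(x,s)$ in Step 6 instead. There is no other difference. Each version computes one NT-scaling matrix per iteration, ours from the scaled pair and the printed one from the unscaled pair.

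## 5 Analysis of the algorithm

### 5.1 Feasibility of the full NT-step

In the setting of Section 3, write $\sigma:=\sigma(v;\kappa)$ and $u:=\frac12(d_x-d_s)$. The last equation of (5) and the orthogonality of $d_x$ and $d_s$ give

$$\tilde x=\kappa+u,\qquad\tilde s=\kappa-u,\qquad\|u\|_F=\|\kappa-v\|_F=\sigma\lambda_{\min}(\kappa). \tag{7}$$

Hence, by (2),

$$\sigma\kappa\pm u\in K. \tag{8}$$

**Lemma 5.1.** *If $\sigma<1$, then $(x_+,y_+,s_+)$ is strictly feasible and $x_+^{\mathrm T}s_+\le\|\kappa\|^2$.*

**Proof.** By (8), $\kappa\pm u=(1-\sigma)\kappa+(\sigma\kappa\pm u)\in\operatorname{int}K$. Now (6) and (7) show that $x_+,s_+\in\operatorname{int}K$ and that $x_+^{\mathrm T}s_+=\tilde x^{\mathrm T}\tilde s=\|\kappa\|^2-\|u\|^2$. ∎

### 5.2 Quadratic convergence

**Lemma 5.2.** *Let $\sigma<1$ and $G:=W(\tilde x,\tilde s)$. Then $GT$ is a scaling of $(x_+,s_+)$, and $v_+:=GTx_+$ satisfies*

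$$\sigma(v_+;\kappa)\le\frac{\sigma^2}{1+\sqrt{1-\sigma^2}} .$$

**Proof.** The first claim holds because $GTx_+=G\tilde x=G^{-1}\tilde s=(GT)^{-\mathrm T}s_+$. By (7) we therefore have $v_+=G(\kappa+u)$ and $Gv_+=\kappa-u$. Adding these two equations gives $(G+I)v_+=(G+I)\kappa+(G-I)u$, that is,

$$v_+-\kappa=(G+I)^{-1}(G-I)\,u. \tag{9}$$

It remains to bound the eigenvalues of $G$. By (7) and (8), the vectors

$$(1+\sigma)\tilde x-(1-\sigma)\tilde s=2(\sigma\kappa+u),\qquad(1+\sigma)\tilde s-(1-\sigma)\tilde x=2(\sigma\kappa-u)$$

lie in $K$. Since $\tilde s=G^2\tilde x$, this says that

$$\rho^{-1}\tilde x\preceq_KG^2\tilde x\preceq_K\rho\,\tilde x,\qquad\rho:=\frac{1+\sigma}{1-\sigma}.$$

By Lemma 2.1, every eigenvalue $g$ of $G$ lies in $[\rho^{-1/2},\rho^{1/2}]$, so

$$\left|\frac{g-1}{g+1}\right|\le\frac{\sqrt\rho-1}{\sqrt\rho+1}=\frac{\sigma}{1+\sqrt{1-\sigma^2}} .$$

The matrix in (9) is symmetric, so this number bounds its norm. As $\|u\|_F=\sigma\lambda_{\min}(\kappa)$, the lemma follows. ∎

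### 5.3 Iteration bound

We assume $\varepsilon<(x^0)^{\mathrm T}s^0$, since otherwise the starting pair already satisfies $x^{\mathrm T}s\le\varepsilon$.

**Theorem 5.3.** *Let $(x^0,y^0,s^0)$ be strictly feasible, let $0<\varepsilon<(x^0)^{\mathrm T}s^0$, and let*

$$0<\theta\le\frac{\lambda_{\min}(\kappa^0)}{4\|\kappa^0\|_F}. \tag{10}$$

*Then all iterates of Algorithm 4.1 are strictly feasible, and it stops with $x^{\mathrm T}s<\varepsilon$ after at most $\left\lceil\frac1{2\theta}\log\frac{(x^0)^{\mathrm T}s^0}{\varepsilon}\right\rceil$ iterations. In particular, for $\theta=\frac1{5\sqrt{2N}\sigma_c(\kappa^0)}$ the number of iterations is at most*

$$\left\lceil\frac{5\sqrt2}{2}\,\sigma_c(\kappa^0)\sqrt N\,\log\frac{(x^0)^{\mathrm T}s^0}{\varepsilon}\right\rceil .$$

**Proof.** We show that at each visit to Step 2 the iterate is strictly feasible, $T$ is a scaling of it, and $\sigma(v;\kappa)\le\frac15$. This is true at the start, where $v=\kappa$.

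Every target is a positive multiple of $\kappa^0$. So (10) gives $\theta\|\kappa\|_F\le\frac14\lambda_{\min}(\kappa)$, and $\theta\le\frac14$ by (3). The next target $\kappa_+=(1-\theta)\kappa$ therefore satisfies

$$\sigma(v;\kappa_+)\le\frac{\|\kappa-v\|_F+\theta\|\kappa\|_F}{(1-\theta)\lambda_{\min}(\kappa)}\le\frac{1/5+1/4}{3/4}=\frac35 .$$

By Lemmas 5.1 and 5.2, the next iterate is strictly feasible, the next $T$ is a scaling of it, and

$$\sigma(v_+;\kappa_+)\le\frac{9/25}{1+4/5}=\frac15 .$$

This completes the induction. Since $\|\kappa^0\|^2=(x^0)^{\mathrm T}s^0$, Lemma 5.1 shows that after $k\ge1$ iterations

$$x^{\mathrm T}s\le(1-\theta)^{2k}\|\kappa^0\|^2<\exp(-2\theta k)\,(x^0)^{\mathrm T}s^0 ,$$

which gives the first bound. Finally, $\theta=1/(5\sqrt{2N}\sigma_c(\kappa^0))$ satisfies (10) by (3). ∎

## 6 Analysis of the printed algorithm

### 6.1 Agreement of the two algorithms

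The next lemma shows that our correction amounts to rotating the target while keeping its spectral values.

**Lemma 6.1.** *Let $(x,y,s)$ be strictly feasible and $W=W(x,s)$. Let $T$ be a block diagonal scaling of $(x,s)$ whose blocks have positive determinant. Then*

(i) *$W=QT$, where $Q$ has diagonal blocks $\operatorname{diag}(1,R^i)$ with $R^i$ orthogonal and $\det R^i=1$;*

(ii) *if $T$ is symmetric positive definite, then $T=W$;*

(iii) *the step (6) with scaling $T$ and target $\kappa$ equals the step with scaling $W$ and target $Q\kappa$.*

**Proof.** The automorphism $Q:=WT^{-1}$ satisfies $Q^{\mathrm T}Qv=T^{-\mathrm T}W^2x=T^{-\mathrm T}s=v$. Lemma 2.1 gives $Q^{\mathrm T}Q=I$. Thus the $i$th block of $Q$ is an orthogonal automorphism of $L^i$ with positive determinant. It fixes $\mathbf e^i$, the only unit vector making an angle of at most $\pi/4$ with every nonzero vector of $L^i$. This proves (i).

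It follows that $W^2=T^{\mathrm T}T$, and uniqueness of the positive definite square root gives (ii).

If $(d_x,\Delta y,d_s)$ solves (5) for $(T,\kappa)$, then $(Qd_x,\Delta y,Qd_s)$ solves it for $(QT,Q\kappa)$. Both give the same triple (6), which proves (iii). ∎

**Corollary 6.2.** *Suppose that each block of $\kappa^0$ is centered or two-dimensional. Then Theorem 5.3 also holds for the printed algorithm. In particular, if $x^0=s^0=\mathbf e$ is feasible, $\varepsilon<N$ and $\theta=1/(5\sqrt{2N})$, it stops after at most $\left\lceil\frac{5\sqrt2}{2}\sqrt N\log\frac N\varepsilon\right\rceil$ iterations.*

**Proof.** Each $T$ in Algorithm 4.1 is a product of NT-scaling matrices, so Lemma 6.1 applies. The matrix $Q$ fixes centered blocks, and $R^i=1$ when $n_i=2$. Hence $Q\kappa=\kappa$ for every target. By Lemma 6.1 (iii) and induction, the two algorithms have the same iterates. For $x^0=s^0=\mathbf e$ we have $\kappa^0=\mathbf e$ and $(x^0)^{\mathrm T}s^0=N$. ∎

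### 6.2 Loss of feasibility

For general starting points, some correction is necessary.

**Proposition 6.3.** *There are a problem with $N=2$, $n_1=n_2=3$, and a strictly feasible start with the following property. For $\theta=\frac1{5\sqrt{2N}\sigma_c(\kappa^0)}$ and any $0<\varepsilon\le\frac12$, the printed algorithm performs a second iteration, after which $x\notin K$ or $s\notin K$.*

**Proof.** We take two independent copies of one problem over the cone $L\subset R^3$. System (5) splits into two identical systems, so we describe a single copy. Let $\delta:=10^{-5}$ and

$$f_1:=\tfrac12(1;1;0),\qquad f_2:=\tfrac12(1;-1;0),\qquad\mathbf e=f_1+f_2,\qquad B:=\begin{bmatrix}5/4&0&3/4\\0&1&0\\3/4&0&5/4\end{bmatrix}.$$

The data and the starting point are

$$A:=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix}B,\quad x^0:=B^{-1}(f_1+\delta f_2),\quad s^0:=c:=B(f_1+\delta f_2),\quad y^0:=0,\quad b:=Ax^0 .$$

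The matrix $B$ has the form (4), so the start is strictly feasible and $W(x^0,s^0)=B$ by Lemma 6.1 (ii). Thus $\kappa^0=f_1+\delta f_2$, $\sigma_c(\kappa^0)=1/\delta$ and $\theta=\delta/10$.

*The first iteration.* The null space of $AB^{-1}$ is spanned by $\mathbf e$, and $d_x+d_s=-2\theta\kappa^0$. Hence $d_x=-\theta(1+\delta)\mathbf e$ and $d_s=-\theta(1-\delta)(f_1-f_2)$. So $\tilde x=\xi_1f_1+\xi_2f_2$ and $\tilde s=\eta_1f_1+\eta_2f_2$, where

$$\xi_1=1-\theta(1+\delta),\quad\xi_2=\delta-\theta(1+\delta),\quad\eta_1=1-\theta(1-\delta),\quad\eta_2=\delta+\theta(1-\delta).$$

These numbers are positive, so $x_+=B^{-1}\tilde x$ and $s_+=B\tilde s$ are strictly feasible. The total duality gap of the two copies is $\xi_1\eta_1+\xi_2\eta_2>\frac12$, so the algorithm continues.

*The new scaling.* Put $g_j:=\sqrt{\eta_j/\xi_j}$. Then $1\le g_1^2\le1.001$ and $g_2^2=\frac{11-\delta}{9-\delta}>\frac{11}9$, so $g_2>1.1\,g_1$. Define

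$$G:=\begin{bmatrix}p&q&0\\q&p&0\\0&0&r\end{bmatrix},\qquad p:=\frac{g_1+g_2}2,\quad q:=\frac{g_1-g_2}2,\quad r:=\sqrt{g_1g_2}.$$

Since $p^2-q^2=r^2$, this matrix has the form (4). Moreover $Gf_j=g_jf_j$, so $G^2\tilde x=\tilde s$ and $GB$ is a scaling of $(x_+,s_+)$. By Lemma 6.1 (i), the printed algorithm next uses

$$W_+:=W(x_+,s_+)=QGB,\qquad Q=\operatorname{diag}(1,R),\qquad R=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix}$$

for some angle $\phi$. The lower right $2\times2$ block of $W_+$ is

$$R\begin{bmatrix}p&3q/4\\0&5r/4\end{bmatrix},$$

and its symmetry forces $(4p+5r)\sin\phi=3q\cos\phi$. We have $r\le p$, and $|q|/p>1/21$ because $g_2>1.1\,g_1$. Hence $|\tan\phi|>1/63$, and

$$1-\cos\phi\ge\tfrac12\sin^2\phi>\frac1{2(1+63^2)}=\frac1{7940}. \tag{11}$$

*The second iteration.* Suppose that the next iterates $x_{++}$ and $s_{++}$ both lie in $L$. By (6) and (7),

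$$W_+x_{++}+W_+^{-1}s_{++}=2(1-\theta)^2\kappa^0 .$$

Since $f_2$ and $W_+^{-1}s_{++}$ lie in $L$, their inner product is nonnegative. Therefore

$$f_2^{\mathrm T}W_+x_{++}\le2(1-\theta)^2f_2^{\mathrm T}\kappa^0\le\delta. \tag{12}$$

On the other hand, the null space of $A$ is spanned by $B^{-1}\mathbf e$, so $Bx_{++}=\tilde x+\tau\mathbf e$ for some real $\tau$. Consequently

$$W_+x_{++}=g_1(\xi_1+\tau)\,Qf_1+g_2(\xi_2+\tau)\,Qf_2 .$$

From $Bx_{++}\in L$ we get $\xi_2+\tau\ge0$, and so $\xi_1+\tau\ge\xi_1-\xi_2=1-\delta$. Also $g_1\ge1$, $f_2^{\mathrm T}Qf_2\ge0$ and $f_2^{\mathrm T}Qf_1=\frac14(1-\cos\phi)$. With (11), this yields

$$f_2^{\mathrm T}W_+x_{++}\ge\frac{(1-\delta)(1-\cos\phi)}4>\frac{1-\delta}{31760}>3\delta,$$

which contradicts (12). ∎

**Remark 6.4.** After this step the printed algorithm cannot continue, since the NT-scaling is defined only on $\operatorname{int}K$, and its current pair is not feasible. The example also shows the failure of equation (27) in [11], which says that $v_+\circ v_+=\tilde x\circ\tilde s$ for the Jordan product $x\circ s=(x^{\mathrm T}s;\ x_1s_{2:3}+s_1x_{2:3})$. In the first iteration $\tilde x\circ\tilde s$ has third coordinate zero. The vector $v_+=QG\tilde x$ used by the printed algorithm has a nonzero third coordinate, and so does its square.

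## Conclusions

The iteration bound of [11] holds from every strictly feasible start when the NT-scalings are multiplied together. Its proof then reduces to the identity (9) and an eigenvalue bound. When the symmetric scaling is recomputed, as in [11], the scaled iterate is rotated relative to the target. The rotation has no effect if each block of the target is centered or two-dimensional, but otherwise it can destroy feasibility.

Our counterexample has $\sigma_c(\kappa^0)=10^5$. We have not determined how large $\sigma_c(\kappa^0)$ must be before the printed algorithm can fail.

## References

[1] A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

[2] C.B. Chua, Target-following framework for symmetric cone programming, Research Report, Nanyang Technological University, 2011.

[3] Z. Darvay, A weighted-path-following method for linear optimization, Studia Universitatis Babeş-Bolyai, Series Informatica, **47**, 3–12 (2002).

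[4] M. E.-Nagy, Y. Nesterov, P.R. Rigó, Multiconic optimization for symmetric cones and hyperbolic coupling, arXiv:2605.12658 (2026).

[5] G. Gu, M. Zangiabadi, C. Roos, Full Nesterov-Todd step interior-point methods for symmetric optimization, Optimization Online preprint, 2008.

[6] B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Annals of Operations Research, **62**, 197–231 (1996).

[7] Y.E. Nesterov, M.J. Todd, Primal-dual interior-point methods for self-scaled cones, SIAM Journal on Optimization, **8**, 324–364 (1998).

[8] F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, arXiv:2008.08047 (2020).

[9] J.F. Sturm, S. Zhang, Symmetric primal-dual path-following algorithms for semidefinite programming, Applied Numerical Mathematics, **29**, 301–315 (1999).

[10] J.F. Sturm, S. Zhang, On weighted centers for semidefinite programming, Report EI 9636-/A, Econometric Institute, Erasmus University Rotterdam, 1996.

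[11] J. Tang, L. Dong, L. Fang, J. Zhou, A weighted-path-following interior-point algorithm for second-order cone optimization, Applied Mathematics & Information Sciences, **9**(2), Article 48 (2015), doi:10.12785/amis/090248.

[12] T. Tsuchiya, A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming, Optimization Methods and Software, **11**, 141–182 (1999).

[13] L. Vandenberghe, The CVXOPT linear and quadratic cone program solvers, technical note, 2010.

[14] G.Q. Wang, Y.Q. Bai, A new full Nesterov-Todd step primal-dual path-following interior-point algorithm for symmetric optimization, Journal of Optimization Theory and Applications, **154**, 966–985 (2012).
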